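\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\pD}{p_{\rm D}}
\newcommand{\pU}{p_{\rm U}}
\newcommand{\kD}{\kappa_{\rm D}}
\newcommand{\kU}{\kappa_{\rm U}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Can Federated Learning Tolerate Any Bit Error Rate? Removing the Error Floor on Both Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) over wireless networks has to cope with bit errors. The known convergence bounds for a noisy model broadcast contain an error floor proportional to the bit error rate (BER), the model dimension and the squared range of the weights. This paper removes the floor for every BER below $1/2$, with both links noisy and with no error-free side channel. One bit per parameter per round suffices, and neither weights nor gradients are channel coded. For smooth non-convex losses and arbitrarily heterogeneous data, we obtain the error-free convergence rate at every fixed BER, with no logarithmic loss, provided that the dimension is at least logarithmic in the number of clients. Over $K$ rounds, the optimal $O(1/\sqrt K)$ rate survives a BER within $O(K^{-1/4})$ of $1/2$ on both links. The main tool is a feedback-free method that tracks a moving model with a stationary, zero-mean error. Lower bounds for arbitrary protocols show that our dependence on the BER is necessary at constant relative accuracy.
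\end{abstract}

\section{Introduction}
In federated learning (FL), a server and many clients train one model by exchanging parameters instead of data \cite{mcmahan}. On a wireless network some of the exchanged bits arrive flipped. Suppressing these errors costs transmit power and decoding energy, so it matters how large a bit error rate (BER) the learning task can bear.

Qu, Song, Tsui and Mao \cite{qu} bounded the squared gradient norm of FL when one of the two links is noisy. In their Theorem 1, a downlink BER $p$ contributes a term of order $LdpR^2/(\tau\eta)$. Here $L$ is the smoothness constant, $d$ the dimension, $R$ the range of the weights, $\tau$ the number of local steps and $\eta$ the learning rate. Their uplink term is much smaller, and they conclude that the downlink is the fragile link. A sequel \cite{qu2} accounts for the bias of bit errors and lets the BER decay during training. For additive noise, decaying schedules appear in \cite{wei,upadhyay}. The sharpest non-convex bounds that we know for a noisy broadcast, due to Upadhyay and Hashemi \cite{upadhyay} and Qin et al.\ \cite{qin}, give a term of order $L^2dpR^2$ in this setting. None of these terms vanishes at a fixed BER.

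Broadcasting model differences makes each error smaller, but the errors then accumulate at the clients, so the clients' copies are refreshed periodically \cite{zhang,hu}. Closest to our work, Zhang and Mou \cite{zhang} obtain near-optimal rates in this way over quantized Gaussian channels. They use a second, error-free channel for the refreshes and for the scale of every coordinate. Bidirectional compression methods \cite{ef21p,huang} also assume error-free bits. We ask what is possible when no bit is reliable.

Our results are the following.\\
\noindent1) We prove a convergence bound with no floor for all uplink and downlink BERs below $1/2$. It uses the same communication and gradient budget as \cite{qu}, and does not involve the range of the parameters or a bound on data heterogeneity.\\
\noindent2) We construct a method that tracks a moving vector through a binary symmetric channel without feedback or refreshes. Its error is stationary, has zero mean, and is independent across independent links.\\
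\noindent3) We show that the transmission format of \cite{qu} does have a floor, and we prove lower bounds that hold for every protocol, coded or not.

Section II fixes the model. Section III gives the scheme and the theorems, Section IV compares them with earlier guarantees, and Section V concludes. All proofs are in the Appendix.

\section{System Model}
We describe the learning task first and the links second.

\subsection{Federated Learning}
A server and $n$ clients start from a common point $\w_0\in\mathbb R^d$ and seek a stationary point of
\begin{align}
f(\w)=\frac1n\sum\nolimits_{i=1}^n f_i(\w),\qquad f^*=\inf f>-\infty .
\end{align}
Training lasts $K$ rounds. In each round the server broadcasts $Nd$ bits, and every client evaluates at most $\tau$ stochastic gradients of its own loss $f_i$ and uploads $Nd$ bits. The integer $N\ge1$ is the number of bits per parameter. At the end every node, whether server or client, outputs a model.

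\subsection{Federated Learning with Communication Error}
Bits take the values $\pm1$. They are flipped with probability $\pD<1/2$ on the downlink and $\pU<1/2$ on the uplink, independently for different transmitted bits. The flips that different clients see on one broadcast bit may be arbitrarily correlated; in \cite{qu} they are identical. There is no other channel. The nodes know the system parameters and share randomness that is independent of the data. BERs that vary with the round or the client are covered as well, since a receiver that knows its BER to be lower can add flips of its own.

For a link with BER $p$ we write
\begin{align}
\gamma=1-2p,\qquad \kappa=\frac{1}{N(1-2p)^2},
\end{align}
and $\kD,\kU$ denote the values of $\kappa$ on the two links.

By \emph{direct transmission} we mean the method of \cite{qu,qu2}. Each weight of the global model $\w_m$ is sent as its $N$-bit index on a uniform grid over $[\min\w_m,\max\w_m]$. The clients then run $\tau$ steps of stochastic gradient descent from the corrupted model $\w'_m$.

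\section{BER Tolerance: Uplink vs.\ Downlink}
After an informal account of the idea, this section specifies the scheme and states its guarantees.

\subsection{Intuitive Analysis}
Suppose that the server sends model differences and the clients add up unbiased estimates of them. The error of a client is then a random walk. The server cannot correct it, because it never sees it. However, a random walk has no drift, so even a restoring force that decays like the inverse of the distance can confine it. One extra bit produces such a force. The bit reports the phase of the true weight at a random frequency, and the client compares it with the phase of its own copy.

The resulting error is proportional to the speed of the model rather than to its range, and so it shrinks with the step length. On the uplink, the same device lets the server follow a slowly moving approximation of each local gradient. Only a small residual remains to be sent, however different the clients are.

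\subsection{Transmission and Training Scheme}
Every transmission below uses fresh randomness, drawn independently for different uplinks. We set $\sign(0)=1$ and $\dir(\bv)=\bv/\|\bv\|$, with $\dir(\mathbf 0)=\mathbf 0$.

\noindent\textbf{Sending a number.} To convey $a\in[-1,1]$, take a shared $V$ uniform on $[-1,1]$ and transmit $b=\sign(a-V)$. Let $\mu=p/(1-p)$. The receiver observes $y$, draws $M$ with $\Pr(M=2k+1)=(1-\mu)\mu^k$ for $k\ge0$, and outputs
\begin{align}
V+My. \label{onebit}
\end{align}

\noindent\textbf{Tracking a number.} Let $a_0=0$ and $|a_{t+1}-a_t|\le1$. Step $t$ uses two bits. The first conveys $a_{t+1}-a_t$ by (\ref{onebit}), with output $\hat\delta_t$. The second is $\sign\sin(\Omega_ta_t+\Phi_t)$ and is received as $y_t$. Here $\Omega_t$ is exponential with mean $\gamma^2/16$, $\Phi_t$ is uniform on $[0,2\pi)$, and both are shared. The receiver sets
\begin{align}
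\hat a_{t+1}=\hat a_t+\hat\delta_t+\gamma^{-1}y_t\cos(\Omega_t\hat a_t+\Phi_t). \label{tracker}
\end{align}
It draws $\hat a_0$ from a law $\Pi_p$ that depends only on $p$ and is constructed in Lemma 2.

\noindent\textbf{Vectors.} We use Kashin's representation theorem \cite{lv}. There is an absolute constant $c_0$ such that, for every $d$, some $\mathbf U\in\mathbb R^{d\times2d}$ with orthonormal rows represents every $\bv\in\mathbb R^d$ as
\begin{align}
\bv=\mathbf U\mathcal K(\bv),\qquad \|\mathcal K(\bv)\|_\infty\le c_0\|\bv\|/\sqrt{2d}.
\end{align}
Let $q=NT$, where the integer $T$ is chosen in (\ref{T}).

\textsc{Send} conveys a vector $\bu$ with $\|\bu\|\le1$ in $2dq$ bits. Each entry of $\sqrt{2d}\,\mathcal K(\bu)/c_0$ is sent $q$ times by (\ref{onebit}). The receiver averages the outputs and applies $c_0\mathbf U/\sqrt{2d}$ to get $\hat\bu$.

\textsc{Track}$(\beta)$ conveys a sequence with known $\bv_0$ and $\|\bv_{s+1}-\bv_s\|\le\beta$, in $4dq$ bits per term. Put $\lambda=c_0\beta/(q\sqrt{2d})$. We maintain $2d$ copies of (\ref{tracker}). For each $s$ they run for $q$ steps, with increment vector $\mathcal K(\bv_{s+1}-\bv_s)/(q\lambda)$ in every step. If $\hat{\mathbf a}_t$ collects their estimates, the output is $\hat\bv_s=\bv_0+\lambda\mathbf U\hat{\mathbf a}_{sq}$.

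\noindent\textbf{Training.} With $L,\sigma,F$ as in Assumptions 1--3 below, define
\begin{align}
A&=\frac{LF}{K},\qquad B=\sqrt{\frac{LF\sigma^2}{n\tau K}},\\
T&=\Big\lceil \frac BA+\Big(\frac{\kU B^2}{A^2}\Big)^{\frac13}+\kD+\frac{\kU}{\sqrt n}+\frac{96\kU\ln 2n}{d}\Big\rceil, \label{T}
\end{align}
and $S=4\lfloor K/(64T)\rfloor$. If $S=0$, all nodes output $\w_0$. Otherwise let $\eps^2=LF/S$ and $\nu^2=\sigma^2/(T\tau)$. Let $J$ be the least integer with $2^J\ge8(1+\nu^2/\eps^2)$, and let $\clip$ denote projection onto the ball of radius $\Lambda=2^J\eps$ about the origin.

The server holds $\w_s$, and client $i$ follows it by \textsc{Track}$(\eps/L)$ with estimate $\bx_s^i$. Client $i$ holds a reference vector $\bh_s^i$, where $\bh_0^i=\mathbf 0$, and the server follows it by \textsc{Track}$(4\eps)$ with estimate $\hat\bh_s^i$. Stage $s=0,\dots,S-1$ has three parts.

1) \emph{Computation ($T$ rounds).} Client $i$ averages $T\tau$ stochastic gradients at $\bx_s^i$ into $\bg_s^i$ and sets
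\begin{align}
\br_s^i&=\clip(\bg_s^i-\bh_s^i),\\
\bh_{s+1}^i&=\bh_s^i+4\eps\dir(\bg_s^i-\bh_s^i).
\end{align}
Let $\rho_s^i$ be the least element of $\{\eps,2\eps,\dots,2^J\eps\}$ that is at least $\|\br_s^i\|$, and let $\bu_s^i=\br_s^i/\rho_s^i$.

2) \emph{Uplink ($7T$ rounds).} The client conveys $\bh_{s+1}^i$ by \textsc{Track} and $\bu_s^i$ by \textsc{Send}. It conveys $\rho_s^i$ as one of $J+1$ shared, uniformly random words of $dq$ bits. The server takes the word nearest to what it receives and obtains $\hat\rho_s^i$. This index, which has $O(\ln 2n)$ possible values, is the only coded item.

3) \emph{Downlink ($4T$ rounds).} The server computes
\begin{align}
\hat\bg_s&=\frac1n\sum\nolimits_i(\hat\bh_s^i+\hat\rho_s^i\hat\bu_s^i),\\
\w_{s+1}&=\w_s-(\eps/L)\dir(\hat\bg_s), \label{step}
\end{align}
and broadcasts $\w_{s+1}$ by \textsc{Track}.

Finally, among $s=S/2,\dots,S-1$, the server keeps the $S/4$ indices with the smallest $\|\hat\bg_s\|$. It picks $\hat s$ uniformly from them and outputs $\w_{\hat s}$. It then continues the downlink \textsc{Track} from $\w_S$ to $\w_{\hat s}$ in $S$ equal moves, each of length at most $\eps/L$, and every client outputs its last estimate. In total the scheme takes $16TS\le K$ rounds.

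Several ingredients are borrowed. Rule (\ref{onebit}) combines subtractive dithering \cite{gray} with the two-sided geometric noise of \cite{ghosh}. The correction in (\ref{tracker}) is a phase-locked loop run at random frequencies, as in random Fourier features \cite{rahimi}. Modular transmission of weights over error-free links appears in \cite{moniqua}, and dithering is used to decouple noise from signal in \cite{erez}. We also use Kashin compression \cite{lv,safaryan}, reference vectors \cite{diana}, normalized steps \cite{cutkosky}, multi-round stages \cite{huang} and dyadic scales \cite{zhang}.

\subsection{Theoretical Analysis}
The first two assumptions are those of \cite{qu}, and the third names the initial gap.\\
\textbf{Assumption 1.} \textit{Every $\nabla f_i$ is $L$-Lipschitz.}\\
\textbf{Assumption 2.} \textit{Stochastic gradients use independent samples, have mean $\nabla f_i(\w)$, and have variance at most $\sigma^2$.}\\
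\textbf{Assumption 3.} \textit{The number $F>0$ satisfies $f(\w_0)-f^*\le F$ and $\frac1n\sum_i\|\nabla f_i(\w_0)\|^2\le2LF$.}

For identically distributed data, as in \cite{qu}, one may take $F=f(\w_0)-f^*$. For arbitrary non-negative losses, as in \cite{upadhyay}, one may take $F=f(\w_0)$.

\noindent\textbf{Theorem 1.} \textit{There is an absolute constant $C$ with the following property. Under Assumptions 1--3, for all $n,d,N,\tau,K\ge1$ and all $\pD,\pU\in[0,1/2)$, the output $\hat\w$ of every node satisfies}
\begin{align}
\E\|\nabla f(\hat\w)\|^2&\le C\Big[B+A+\kD A+(\kU AB^2)^{1/3}\nonumber\\
&\qquad\quad+\kU A\Big(\frac1{\sqrt n}+\frac{\ln 2n}{d}\Big)\Big]. \label{main}
\end{align}
\textit{Proof.} See Appendix-A.

The sum $B+A$ is the rate of minibatch stochastic gradient descent over perfect links. The third term is the whole cost of the downlink, and the remaining terms are the cost of the uplink. Every term that involves a BER vanishes faster than $1/\sqrt K$. Since $(\kU AB^2)^{1/3}\le\kU A+B$, for $d\ge\ln2n$ the bound is at most an absolute constant times
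\begin{align}
\sqrt{\frac{LF\sigma^2}{n\tau K}}+\frac{LF}{K}(1+\kD+\kU). \label{simple}
\end{align}

\noindent\textbf{Remark 1 (The tolerable BER).} Let $d\ge\ln2n$, $\sigma>0$ and $K\ge K_0=n\tau LF/\sigma^2$. Because $B/A=\sqrt{K/K_0}$, the bound (\ref{simple}) is $O(B)$ as soon as
\begin{align}
\max\{\pD,\pU\}\le\frac12-\frac{1}{2\sqrt N}\Big(\frac{K_0}{K}\Big)^{1/4}. \label{tolerance}
\end{align}
The condition is the same for both links. The order $B$ is optimal even over perfect links when $B\le LF$ and $d$ is large. Indeed, for $\varepsilon^2$ below a constant multiple of $LF$, any randomized algorithm needs $\Omega(LF\sigma^2/\varepsilon^4)$ stochastic gradients to guarantee $\E\|\nabla f\|\le\varepsilon$ in high dimension \cite{arjevani}, and only $n\tau K$ are available.

\noindent\textbf{Remark 2 (The role of the number of clients).} The averaging effect observed in \cite{qu} survives in the factor $1/\sqrt n$ that multiplies $\kU A$. It now affects only lower-order terms.

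The next result shows that no sharper analysis of direct transmission could yield Theorem 1. As in \cite{qu}, $\bar\w_{m,t}$ is the average client model after $t<\tau$ local steps of round $m$, all clients receive the same $\w_m'$, and the learning rate obeys
\begin{align}
L\eta+2\tau(\tau-1)L^2\eta^2\le1. \label{eta}
\end{align}
\textbf{Proposition 1.} \textit{Let $d$ be even and $f_i(\w)=\frac L2\|\w-\w^*\|^2$, where half of the entries of $\w^*$ equal $R/2$ and the others equal $-R/2$. With exact gradients, direct transmission satisfies, for all $m$ and $t$,}
\begin{align}
\E\|\nabla f(\bar\w_{m,t})\|^2\ge L^2dR^2\pD(1-\pD)/144.
\end{align}

Each channel term of (\ref{main}) also has a counterpart that applies to all protocols.

\noindent\textbf{Theorem 2.} \textit{Let $n\ge2$, and consider any protocol within the budget of Section II, with arbitrary channel codes. Suppose that one of the following holds:\\
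(a) $K\le\kD/4$;\\
(b) $K\le\frac14\max\big\{\kU/n,\ \sqrt{\kU\sigma^2/(n\tau LF)}\big\}$;\\
(c) $K\le\pU(1-\pU)\kU\frac{\ln n}{2d}$ and $\sigma^2\ge6LFK\tau n^{3/4}$.\\
Then, for some quadratic losses satisfying Assumptions 1--3, the output of some node has $\E\|\nabla f(\hat\w)\|^2\ge LF/4$.}\\
\textit{Proof.} See Appendix-C for both results.

\noindent\textbf{Remark 3 (Necessity of the channel terms).} The starting point already has $\|\nabla f(\w_0)\|^2\le2LF$. By (a) and (b), if any of $\kD A$, $\kU A/n$ and $(\kU AB^2)^{1/3}$ reaches $4LF$, no protocol improves this guarantee by more than a factor of $8$. Part (c) shows that the term with $\ln(2n)/d$ cannot be deleted. To see this, fix $\pU>0$ and a large $K$, take $\sigma^2=6LFK\tau n^{3/4}$, and let $n\to\infty$. The other terms of (\ref{main}) tend to $C(1+\kD)LF/K$, which is below $LF/4$.

\section{Comparisons and Discussions}

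\subsection{Comparison with Earlier Bounds}
Table I lists the downlink terms, with the earlier results specialized to the distortion $\Theta(d\pD R^2)$ of direct transmission. Its last column gives the BER for which each bound is $O(1/\sqrt K)$ when $L,F,\sigma,R,n,\tau$ are fixed.

\begin{table}[t]
\centering
\caption{The cost of downlink bit errors}
\begin{tabular}{lll}
\toprule
Result & Downlink term & Admissible BER\\
\midrule
\cite{qu} & $Ld\pD R^2/(\tau\eta)$ & $O(1/(dK))$\\
\cite{upadhyay,qin} & $L^2d\pD R^2$ & $O(1/(d\sqrt K))$\\
Theorem 1 & $LF/(NK(1-2\pD)^2)$ & $1/2-\Theta(K^{-1/4})$\\
\bottomrule
\end{tabular}
\end{table}

Even at zero BER, the bound of \cite{qu} contains $2F/(K\tau\eta)+L\eta\sigma^2/n$. This is at least $A+B$, because (\ref{eta}) implies $\tau L\eta\le1$. Thus (\ref{simple}), at any fixed BERs below $1/2$, is at most a constant multiple of their bound for perfect links.

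One could also remove the floor by coding until no bit is likely to be wrong, and then running a compression method such as \cite{huang}. With repetition codes this costs a factor of order $\log(nNdK)$ in communication. Block codes need a decoder at every client and a block length that grows with $\log(nK)$. Tracking over noisy channels has likewise been achieved with anytime and trajectory codes \cite{sahai,ors}. In contrast, (\ref{tracker}) stores one number and does a constant amount of arithmetic per bit, for any length of training.

\subsection{Limitations}
Theorem 1 concerns a new training scheme and its selected output, whereas \cite{qu} averages over the iterates of local training. The scheme needs known BERs and shared randomness. We have not optimized the constant $C$ or the cost of the linear transform $\mathbf U$, and we report no experiments. Theorem 2 applies at constant relative accuracy. It does not show that $\kD A$ is necessary when $K\gg\kD$, and it leaves a gap between $\kU/n$ and $\kU/\sqrt n$.

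\section{Conclusion}
The error floor of FL under bit errors, and with it the special fragility of the downlink, comes from the transmission format. Once the model is tracked instead of being retransmitted, FL converges at every BER below $1/2$ on both links, and the channels affect only lower-order terms. Determining those terms exactly at high accuracy remains open.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proof of Theorem 1}
We write $\lesssim$ for inequality up to an absolute constant, and $x_+=\max\{x,0\}$. By (\ref{T}), it suffices to prove $\E\|\nabla f(\hat\w)\|^2\lesssim AT$. If $S=0$, then $K<64T$ and $\|\nabla f(\w_0)\|^2\le2LF\le128AT$.

Assume from now on that $S\ge4$. Then $K/(32T)\le S\le K/(16T)$. Since $\nu^2/n=B^2/(AT)$, the choice (\ref{T}) gives
\begin{align}
&16AT\le\eps^2\le32AT,\quad \kD\le T,\quad \kU\le\sqrt n\,T,\nonumber\\
&\frac{\nu^2}{n}\le\frac{\eps^2}{16},\qquad\frac{\kU\nu^2}{nT}\le\eps^2. \label{par}
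\end{align}
The definition of $J$ gives
\begin{align}
16\nu\le8(\eps+\nu^2/\eps)\le\Lambda\le16(\eps+\nu^2/\eps). \label{Lam}
\end{align}
We need five lemmas, which are proved in Appendix-B. In the first three, each input may depend on everything that happened before its transmission.

\noindent\textbf{Lemma 1.} The output of (\ref{onebit}) equals $a+Z$, where the law of $Z$ is symmetric and does not depend on $a$. Moreover, $\E Z^2\le2\gamma^{-2}$ and $\E Z^4\le24\gamma^{-4}$.

\noindent\textbf{Lemma 2.} There is a law $\Pi_p$ for which the error $e_t=\hat a_t-a_t$ of (\ref{tracker}) is a stationary process with $\E e_t=0$ and $\E e_t^2\le768\gamma^{-4}$. Trackers that use independent randomness and independent flips have independent error processes, even if their inputs are dependent.

\noindent\textbf{Lemma 3.} Given its input, \textsc{Send} is unbiased and
\begin{align}
\E\|\hat\bu-\bu\|^2\lesssim\kappa/T. \label{send}
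\end{align}
The errors of \textsc{Track}$(\beta)$ have mean zero, are independent across uplinks, and satisfy
\begin{align}
\E\|\hat\bv_s-\bv_s\|^2\lesssim(\beta\kappa/T)^2\quad\text{for all }s. \label{track}
\end{align}
The decoded scales satisfy $\E(\hat\rho_s^i-\rho_s^i)^2\le\eps^2$.

Let $\E_s$ denote expectation given everything before stage $s$. We decompose $\bg_s^i-\bh_s^i=\bD_s^i+\bb_s^i+\bxi_s^i$, where
\begin{align*}
\bD_s^i&=\nabla f_i(\w_s)-\bh_s^i,\\
\bb_s^i&=\nabla f_i(\bx_s^i)-\nabla f_i(\w_s),\\
\bxi_s^i&=\bg_s^i-\nabla f_i(\bx_s^i).
\end{align*}
The first two vectors are determined before stage $s$. Assumptions 1 and 2, (\ref{par}) and (\ref{track}) give
\begin{align}
\E\|\bb_s^i\|^2\lesssim\eps^2,\quad\E_s\bxi_s^i=\mathbf 0,\quad\E_s\|\bxi_s^i\|^2\le\nu^2. \label{noise}
\end{align}
To absorb the initial gradients, let $G_i=\|\nabla f_i(\w_0)\|$, $P_s^i=(G_i-s\eps)_+$ and $P_s=\frac1n\sum_iP_s^i$. These numbers are deterministic. We have $\sum_sP_s^i\le G_i+G_i^2/(2\eps)$, and $P_s^i\le G_i^2/(4s\eps)$ for $s\ge1$. Assumption 3 says that $\frac1n\sum_iG_i^2\le2S\eps^2$. Therefore
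\begin{align}
\frac1S\sum_{s<S}P_s\le2\eps,\qquad P_s\le\eps\ \text{ for }s\ge S/2. \label{P}
\end{align}

\noindent\textbf{Lemma 4.} Let $Y_s^i=(\|\bD_s^i\|-8\nu-P_s^i)_+$. For every $i$,
\begin{align}
\frac1S\sum_{s<S}\E(Y_s^i)^2\lesssim\eps^2,
\end{align}
which says that the references keep up with the local gradients.

\noindent\textbf{Lemma 5.} There are random variables $\mathcal E_s\ge0$ with
\begin{align}
\|\hat\bg_s-\nabla f(\w_s)\|\le P_s+\mathcal E_s,\quad\frac1S\sum_{s<S}\E\mathcal E_s^2\lesssim\eps^2,
\end{align}
which bounds the combined effect of sampling and of both links.

Smoothness, (\ref{step}) and Lemma 5 give, on every sample path,
\begin{align*}
f(\w_{s+1})\le f(\w_s)-\frac\eps L\big(\|\hat\bg_s\|-P_s-\mathcal E_s\big)+\frac{\eps^2}{2L}.
\end{align*}
We sum over $s<S$ and use $LF=S\eps^2$ and (\ref{P}) to get
\begin{align}
\frac1S\sum_{s<S}\|\hat\bg_s\|\le Q:=\frac72\eps+\frac1S\sum_{s<S}\mathcal E_s.
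\end{align}
By Jensen's inequality, $\E Q^2\lesssim\eps^2$. At least $S/4$ indices $s$ have $\|\hat\bg_s\|\ge\|\hat\bg_{\hat s}\|$, so $\|\hat\bg_{\hat s}\|\le4Q$. Since $\hat s\ge S/2$,
\begin{align}
\|\nabla f(\w_{\hat s})\|\le4Q+\eps+\mathcal E_{\hat s}.
\end{align}
The index $\hat s$ is uniform on a set of size $S/4$, so $\E\mathcal E_{\hat s}^2\le\frac4S\sum_s\E\mathcal E_s^2\lesssim\eps^2$. Hence $\E\|\nabla f(\w_{\hat s})\|^2\lesssim\eps^2\lesssim AT$, which is the claim for the server.

By (\ref{track}) at time $2S$, the output $\bx^i_{2S}$ of client $i$ satisfies $L^2\E\|\bx^i_{2S}-\w_{\hat s}\|^2\lesssim\eps^2$. Assumption 1 then gives the claim for the clients. \hfill$\square$

\subsection{Proof of Lemmas}
\noindent1) Proof of Lemma 1

Write $y=\chi b$, where $\chi=-1$ indicates a flip. Then $Z=Z_1+Z_2$ with $Z_1=V+b-a$ and $Z_2=b(M\chi-1)$. The map $V\mapsto Z_1$ translates $[-1,a]$ to $[-a,1]$ and $(a,1]$ to $(-1,-a]$. So $Z_1$ is uniform on $[-1,1]$. Next,
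\begin{align*}
\Pr(M\chi-1=2k)&=(1-p)(1-\mu)\mu^k, && k\ge0,\\
\Pr(M\chi-1=-2k)&=p(1-\mu)\mu^{k-1}, && k\ge1,
\end{align*}
and both expressions equal $\gamma\mu^k$. This law is symmetric, so multiplication by $b$ does not change it. Thus $Z_2$ has this law and is independent of $V$. Summing the series gives $\E Z_2^2=2(1-\gamma^2)/\gamma^2$ and $\E Z_2^4=8(1-\gamma^2)(3-2\gamma^2)/\gamma^4$. Consequently
\begin{align*}
\E Z^2=\frac2{\gamma^2}-\frac53,\qquad\E Z^4=\frac{24}{\gamma^4}-\frac{36}{\gamma^2}+\frac{61}5\le\frac{24}{\gamma^4}.
\end{align*}

\noindent2) Proof of Lemma 2

Let $\Psi_t=\Omega_ta_t+\Phi_t\bmod2\pi$, and let $\chi_t$ be the flip sign of the second bit, so that $\E\chi_t=\gamma$. By Lemma 1, (\ref{tracker}) becomes $e_{t+1}=e_t+W_t$, where
\begin{align}
W_t=Z_t+\gamma^{-1}\chi_t\sign(\sin\Psi_t)\cos(\Psi_t+\Omega_te_t). \label{chain}
\end{align}
Given the past and the input $a_{t+1}$, the variables $Z_t,\chi_t,\Omega_t,\Psi_t$ are independent and have fixed laws, with $\Psi_t$ uniform. These quadruples are therefore independent and identically distributed over time. Listing the steps of several trackers chronologically shows in the same way that they are independent across trackers with independent randomness and flips. Since (\ref{chain}) does not contain the input, $(e_t)$ is a Markov chain driven only by its own quadruples and by $e_0$. This proves the independence claim.

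Put $\theta=16/\gamma^2$ and condition on $e_t=e$. We expand the cosine and use $\E[\sign(\sin\Psi)\cos\Psi]=0$ and $\E|\sin\Psi|=2/\pi$. This yields
\begin{align}
\E W_t=-\frac2\pi\E\sin(\Omega_te)=-\frac2\pi\,\frac{\theta e}{\theta^2+e^2}.
\end{align}
The second summand of (\ref{chain}) is bounded by $1/\gamma$ and is independent of the symmetric variable $Z_t$. So $\E W_t^2\le3\gamma^{-2}$ and $\E W_t^4\le37\gamma^{-4}$. We now use
\begin{align*}
(e+W)^4\le e^4+4e^3W+8e^2W^2+3W^4,
\end{align*}
together with $8/\pi\ge5/2$ and $e^4/(\theta^2+e^2)\ge e^2-\theta^2$, to obtain
\begin{align}
\E e_{t+1}^4-e^4&\le-\tfrac52\theta(e^2-\theta^2)+\tfrac32\theta e^2+\tfrac{111}{256}\theta^2\nonumber\\
&\le-\theta e^2+3\theta^3. \label{drift}
\end{align}
Start the chain at $0$, and let $\Pi^{(H)}$ be the average of the laws of $e_0,\dots,e_{H-1}$. Summing (\ref{drift}) shows that $\Pi^{(H)}$ has second moment at most $3\theta^2$. It is symmetric, because negating $e_t$, $Z_t$ and $\Psi_t$ negates $W_t$.

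The family $(\Pi^{(H)})$ is therefore tight. Let $\Pi_p$ be a weak limit along a subsequence. It is symmetric, and its second moment is at most $3\theta^2=768\gamma^{-4}$. Since (\ref{chain}) is continuous in $e_t$, the transition operator preserves bounded continuous functions. One transition changes $\Pi^{(H)}$ by at most $1/H$ in total variation, so $\Pi_p$ is invariant (the Krylov--Bogolyubov argument). Drawing $e_0=\hat a_0$ from $\Pi_p$ makes the chain stationary.

\noindent3) Proof of Lemma 3

The matrix $\mathbf U$ has operator norm $1$. By Lemma 1, \textsc{Send} is unbiased with mean squared error at most $2c_0^2/(q\gamma^2)$. For \textsc{Track} we have $\hat\bv_s-\bv_s=\lambda\mathbf U\mathbf e_{sq}$, where $\mathbf e_t$ collects the $2d$ scalar errors. Lemma 2 gives the zero mean, the independence, and the bound $768c_0^2\beta^2/(q\gamma^2)^2$. Since $q\gamma^2=T/\kappa$, we obtain (\ref{send}) and (\ref{track}).

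By (\ref{par}) and (\ref{Lam}), $2^J\le16+n$, and hence $J\le6\ln2n$. On the uplink, (\ref{T}) then gives $dq\gamma^2\ge16J$. Let $c$ be the transmitted word, $y$ the received word and $c'$ another word of the codebook. The variables $y_k(c_k-c_k')$ are independent, lie in $[-2,2]$ and have mean $\gamma$. By Hoeffding's inequality, $c'$ is at least as close to $y$ as $c$ with probability at most $\exp(-dq\gamma^2/8)\le\exp(-2J)$. Decoding thus fails with probability at most $J\exp(-2J)\le4^{-J}$, and the mean squared error of the scale is at most $4^{-J}\Lambda^2=\eps^2$.

\noindent4) Proof of Lemma 4

We omit the index $i$. Let $X_s=\|\bD_s\|-8\nu-P_s^i$, so that $Y_s=(X_s)_+$ and $Y_0=0$. In one stage the reference moves by at most $4\eps$, while $\nabla f_i(\w_s)$ and $P_s^i$ each move by at most $\eps$. Hence $|X_{s+1}-X_s|\le6\eps$.

Suppose that $Y_s>0$, and put $\mathbf n=\dir(\bD_s+\bb_s+\bxi_s)$. Then $\langle\bD_s,\mathbf n\rangle\ge\|\bD_s\|-2\|\bb_s+\bxi_s\|$. The inequality $y\le x+(y^2-x^2)/(2x)$ for $x>0$ gives
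\begin{align*}
\|\bD_s-4\eps\mathbf n\|\le\|\bD_s\|-4\eps+\frac{8\eps(\|\bb_s+\bxi_s\|+\eps)}{\|\bD_s\|}.
\end{align*}
Here $\E_s\|\bxi_s\|\le\nu$ and $\|\bD_s\|\ge8\nu+Y_s$. Adding the movements of $\nabla f_i(\w_s)$ and $P_s^i$, we get
\begin{align}
\E_s[X_{s+1}-X_s]\le-\eps+8\eps(\|\bb_s\|+\eps)/Y_s.
\end{align}
Taylor's formula gives $(x+u)_+^3\le x_+^3+3x_+^2u+3x_+u^2+|u|^3$ for all real $x,u$. So, whether or not $Y_s>0$,
\begin{align*}
\frac{\E_sY_{s+1}^3-Y_s^3}{\eps}&\le-3Y_s^2+24Y_s\|\bb_s\|+132\eps Y_s+216\eps^2\\
&\le-Y_s^2+144\|\bb_s\|^2+4572\eps^2.
\end{align*}
Taking expectations, summing over $s<S$ and using (\ref{noise}) proves the lemma.

\noindent5) Proof of Lemma 5

We omit the index $s$ on the summands. Since $\br^i=\rho^i\bu^i$,
\begin{align}
\hat\bg_s-\nabla f(\w_s)=\frac1n\sum_i\Big[&(\hat\bh^i-\bh^i)+(\hat\rho^i-\rho^i)\bu^i\nonumber\\
&+\hat\rho^i(\hat\bu^i-\bu^i)+(\br^i-\E_s\br^i)\nonumber\\
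&+(\E_s\br^i-\bD^i)\Big].
\end{align}
Call the five averages $\mathbf I_1,\dots,\mathbf I_5$.

By Lemma 3, the summands of $\mathbf I_1$ are independent with mean zero. So $\E\|\mathbf I_1\|^2\lesssim\eps^2\kU^2/(nT^2)\le\eps^2$ by (\ref{par}). Lemma 3 and Jensen's inequality give $\E\|\mathbf I_2\|^2\le\eps^2$.

Given all the $\bu^i$ and $\hat\rho^i$, the summands of $\mathbf I_3$ are independent with mean zero. Hence
\begin{align*}
\E\|\mathbf I_3\|^2\lesssim\frac{\kU}{nT}\cdot\frac1n\sum_i\E(\hat\rho^i)^2.
\end{align*}
We have $\E(\hat\rho^i)^2\le2\E(\rho^i)^2+2\eps^2$ and $\rho^i\le\eps+2\|\br^i\|$. Moreover,
\begin{align*}
\|\br^i\|\le\min\{\Lambda,P^i\}+Y^i+8\nu+\|\bb^i\|+\|\bxi^i\|.
\end{align*}
We bound $\min\{\Lambda,P^i\}^2$ by $\Lambda P^i$ and apply (\ref{Lam}), (\ref{noise}), (\ref{P}) and Lemma 4. The average of $\E(\hat\rho^i)^2$ over $i$ and $s$ is then $\lesssim\eps^2+\nu^2$. By (\ref{par}), the average of $\E\|\mathbf I_3\|^2$ over $s$ is $\lesssim\eps^2$.

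Given the past, the summands of $\mathbf I_4$ are independent with mean zero. Clipping is $1$-Lipschitz, so each has conditional variance at most $\E_s\|\br^i-\clip(\bD^i+\bb^i)\|^2\le\nu^2$. Thus $\E\|\mathbf I_4\|^2\le\nu^2/n\le\eps^2$.

For $\mathbf I_5$, note that $\|\bv-\clip\bv\|=(\|\bv\|-\Lambda)_+$. Using $8\nu\le\Lambda/2$ and $(x-\Lambda/2)_+\le x^2/(2\Lambda)$, we find
\begin{align*}
\|\E_s\br^i-\bD^i\|&\le\|\bb^i\|+\E_s\big(\|\bD^i+\bb^i+\bxi^i\|-\Lambda\big)_+\\
&\le P^i+Y^i+2\|\bb^i\|+\nu^2/(2\Lambda).
\end{align*}
The last term is at most $\eps$ by (\ref{Lam}). In view of (\ref{noise}) and Lemma 4, the lemma holds with
\begin{align*}
\mathcal E_s=\sum_{k=1}^4\|\mathbf I_k\|+\eps+\frac1n\sum_i\big(Y_s^i+2\|\bb_s^i\|\big).
\end{align*}

\subsection{Proof of the Lower Bounds}
\noindent1) Proof of Proposition 1

Write $p=\pD$, condition on $\w_m$, and let $r$ be its range. If $r\ge R/2$, the independent flips give each entry of $\w'_m$ a variance of at least
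\begin{align*}
p(1-p)r^2\frac{4^N-1}{3(2^N-1)^2}\ge\frac{p(1-p)R^2}{12}.
\end{align*}
If $r<R/2$, pair each positive entry of $\w^*$ with a negative one. The corresponding entries of $\w_m'$ differ by less than $R/2$, so each pair contributes at least $R^2/8$ to $\|\w'_m-\w^*\|^2$. In both cases $\E\|\w_m'-\w^*\|^2\ge dp(1-p)R^2/12$.

Finally, $\nabla f(\bar\w_{m,t})=L(1-L\eta)^t(\w_m'-\w^*)$. By (\ref{eta}), $tL\eta\le1/\sqrt2$, so $(1-L\eta)^{2t}\ge(1-1/\sqrt2)^2>1/12$. \hfill$\square$

\noindent2) Proof of Theorem 2

Translate so that $\w_0=\mathbf 0$, and let $\bv$ be uniform on $\{\pm a\}^d$, where $da^2=2F/L$. We use two standard facts, with information measured in nats.

First, suppose that an observation $O$ has $I(\bv;O)\le d/4$, and put $m_j=\E[v_j/a\mid O]$. Pinsker's inequality and the independence of the $v_j$ give $\sum_j\E m_j^2\le2\sum_jI(v_j;O)\le d/2$. So every estimator based on $O$ has
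\begin{align}
\E\|\hat\bv-\bv\|^2\ge a^2\sum\nolimits_j(1-\E m_j^2)\ge F/L. \label{mmse}
\end{align}
Second, by the chain rule, each received bit adds at most $\ln2-H(p)\le\gamma^2$ to the information about $\bv$, where $H$ is the binary entropy. This holds also when the transmitted bit depends on the past. One link therefore contributes at most $Kd/\kappa$.

(a) Take exact gradients, $f_1=\frac L2\|\w\|^2$, and $f_i=\frac L2\|\w-\bv\|^2$ for $i\ge2$. Assumptions 1--3 hold, and $\nabla f(\w)=L(\w-\frac{n-1}n\bv)$. Given the protocol's randomness, client 1 learns about $\bv$ only through the downlink, which contributes at most $Kd/\kD\le d/4$. By (\ref{mmse}), its output has $\E\|\nabla f\|^2\ge(\frac{n-1}n)^2LF\ge LF/4$ on average over $\bv$, and hence for some $\bv$.

(b) Let every $f_i$ equal $\frac L2\|\w-\bv\|^2$. The stochastic gradient is $L(\w-\zeta\bv/\alpha)$, where $\zeta$ is a fresh Bernoulli coin with mean $\alpha=2LF/(2LF+\sigma^2)$. It is unbiased and has variance $\sigma^2$. Call a client \emph{informed} if one of its $K\tau$ coins equals $1$.

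Reveal to the server all coins, all downlink flips and the protocol's randomness; these are independent of $\bv$. The bits sent by an uninformed client are then functions of what the server has already seen, so they add no information. The server's information is thus at most
\begin{align*}
n\min\{1,K\tau\alpha\}\,Kd/\kU\le d/4,
\end{align*}
where we used (b) and $\alpha\sigma^2\le2LF$. By (\ref{mmse}), the server's output has $\E\|\nabla f\|^2\ge LF$ for some $\bv$.

(c) Use the instance of (b) with a fixed $\bv$, and fix the protocol's randomness and the downlink flips. Write $p=\pU$, which is positive under (c). Let $\mathsf P_{\bv}$ be the law of the sequence $y$ of all received uplink bits, and let $\mathsf P_0$ be its law when no client is informed.

Since $y$ determines all broadcasts, $\mathsf P_{\bv}(y)$ is a product of $n$ factors, as is usual for interactive protocols \cite{braverman}. The $i$th factor is the product of the channel transition probabilities of client $i$'s bits, averaged over its coins. Therefore
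\begin{align*}
\frac{\mathsf P_{\bv}(y)}{\mathsf P_0(y)}=\prod_{i=1}^n\big(1+\delta(\ell_i(y)-1)\big).
\end{align*}
Here $\delta\le K\tau\alpha\le n^{-3/4}/3$ is the probability of being informed. The function $\ell_i$ is the likelihood ratio, relative to $\mathsf P_0$, of the experiment in which client $i$ alone is informed. In particular $\E_0\ell_i=1$.

For fixed coins, each bit of client $i$ multiplies the second moment of this ratio by at most $\frac{(1-p)^2}p+\frac{p^2}{1-p}=1+\frac{\gamma^2}{p(1-p)}$. Convexity and (c) then give
\begin{align*}
\E_0\ell_i^2\le\exp\Big(\frac{Kd}{\kU p(1-p)}\Big)\le\sqrt n.
\end{align*}
Since $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$, we obtain $\mathrm{KL}(\mathsf P_0\|\mathsf P_{\bv})\le n\delta^2\sqrt n\le1/9$. The same holds for $-\bv$. By Pinsker's inequality, $\mathsf P_{\bv}$ and $\mathsf P_{-\bv}$ are within $1/2$ in total variation.

Every $\w$ satisfies $\frac12(\|\w-\bv\|^2+\|\w+\bv\|^2)\ge\|\bv\|^2$. So the server's mean squared error, averaged over the two signs, is at least $\|\bv\|^2/2=F/L$. Averaging over the fixed randomness, we get $\E\|\nabla f(\hat\w)\|^2\ge LF$ for one of the two signs. \hfill$\square$

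\begin{thebibliography}{99}
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{qu} L. Qu, S. Song, C.-Y. Tsui, and Y. Mao, ``How robust is federated learning to communication error? A comparison study between uplink and downlink channels,'' arXiv:2310.16652, 2023.
\bibitem{qu2} L. Qu, Y. Mao, S. Song, and C.-Y. Tsui, ``Energy-efficient channel decoding for wireless federated learning: Convergence analysis and adaptive design,'' arXiv:2407.13703, 2024.
\bibitem{wei} X. Wei and C. Shen, ``Federated learning over noisy channels: Convergence analysis and design examples,'' arXiv:2101.02198, 2021.
\bibitem{upadhyay} A. Upadhyay and A. Hashemi, ``Improved convergence analysis and SNR control strategies for federated learning in the presence of noise,'' arXiv:2307.07406, 2023.
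\bibitem{qin} Z. Qin, Z. Jin, J. Huang, M. Xiao, and X. Chen, ``Rateless coding for efficient model broadcast in federated learning,'' arXiv:2611.15499, 2026.
\bibitem{zhang} R. Zhang and W. Mou, ``Federated learning over physical channels: Adaptive algorithms with near-optimal guarantees,'' arXiv:2509.02538, 2025.
\bibitem{hu} C.-H. Hu, Z. Chen, and E. G. Larsson, ``Mixed-timescale differential coding for downlink model broadcast in wireless federated learning,'' arXiv:2607.13119, 2026.
\bibitem{ef21p} K. Gruntkowska, A. Tyurin, and P. Richt\'arik, ``EF21-P and friends: Improved theoretical communication complexity for distributed optimization with bidirectional compression,'' arXiv:2209.15218, 2022.
\bibitem{huang} X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and nearly optimal algorithms in distributed learning with communication compression,'' arXiv:2206.03665, 2022.
\bibitem{lv} Y. Lyubarskii and R. Vershynin, ``Uncertainty principles and vector quantization,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 7, 2010.
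\bibitem{gray} R. M. Gray and T. G. Stockham, ``Dithered quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 3, 1993.
\bibitem{ghosh} A. Ghosh, T. Roughgarden, and M. Sundararajan, ``Universally utility-maximizing privacy mechanisms,'' in \emph{STOC}, 2009.
\bibitem{rahimi} A. Rahimi and B. Recht, ``Random features for large-scale kernel machines,'' in \emph{NIPS}, 2007.
\bibitem{moniqua} Y. Lu and C. De Sa, ``Moniqua: Modulo quantized communication in decentralized SGD,'' in \emph{ICML}, 2020.
\bibitem{erez} U. Erez and R. Zamir, ``Achieving $\frac12\log(1+\mathrm{SNR})$ on the AWGN channel with lattice encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 10, 2004.
\bibitem{safaryan} M. Safaryan, E. Shulgin, and P. Richt\'arik, ``Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor,'' \emph{Inf. Inference}, vol. 11, 2022.
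\bibitem{diana} K. Mishchenko, E. Gorbunov, M. Tak\'a\v{c}, and P. Richt\'arik, ``Distributed learning with compressed gradient differences,'' arXiv:1901.09269, 2019.
\bibitem{cutkosky} A. Cutkosky and H. Mehta, ``Momentum improves normalized SGD,'' in \emph{ICML}, 2020.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol. 199, 2023.
\bibitem{sahai} A. Sahai and S. Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 8, 2006.
\bibitem{ors} R. Ostrovsky, Y. Rabani, and L. J. Schulman, ``Error-correcting codes for automatic control,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 7, 2009.
\bibitem{braverman} M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{STOC}, 2016.
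\end{thebibliography}

\end{document}
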